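# Spectral sets, Crouzeix ratios, and GMRES for bi-unitarily invariant random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions of the random matrix $\mathbf U\mathbf\Sigma\mathbf V$, where $\mathbf U$ and $\mathbf V$ are Haar unitary. We assume that, as the dimension grows, the singular values converge without outliers to a compactly supported law which is not a point mass. For every disk or half-plane containing the limiting spectrum in its interior, we find the exact limit of the optimal spectral constant and show that Möbius maps already give this value. This determines the limiting Crouzeix ratio of every such ensemble. It is $\sqrt2$ for Ginibre matrices and $\sqrt{2-1/d}$ for a sum of $d$ independent Haar unitaries, and the possible values fill the interval $(1,2)$. We also determine, up to absolute constants, the limiting norm of every polynomial in the matrix and the ideal GMRES value for shifts outside the limiting spectral disk.

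**Keywords.** spectral sets, Crouzeix ratio, GMRES, random matrices, R-diagonal operators

**AMS subject classifications.** 15A60, 47A25, 60B20, 46L54, 65F10

## 1. Introduction

Many error estimates in numerical linear algebra come down to bounding $\|f(\mathbf A)\|$ for an analytic function $f$. For instance, the residual after $k$ steps of GMRES on $\mathbf A\mathbf x=\mathbf b$, started from zero, satisfies
$$
\frac{\|\mathbf r^{(k)}\|}{\|\mathbf b\|}\le \gamma_k(\mathbf A):=\min_{\deg p\le k,\ p(0)=1}\|p(\mathbf A)\|,
$$
and $\gamma_k$ is called the ideal GMRES value [9]. If $\mathbf A$ is normal, its eigenvalues determine these norms. Otherwise, one usually replaces the spectrum by a larger open set $\Omega$ and pays the *spectral constant*
$$
C(\Omega,\mathbf A):=\sup\{\|f(\mathbf A)\|: f\text{ analytic on }\Omega,\ |f|\le1\}.
$$

When $\Omega$ is the interior of the numerical range $W(\mathbf A)$, this number is called the Crouzeix ratio and is written $C(W(\mathbf A),\mathbf A)$. It was long known to be at most 2 for circular numerical ranges [18], and at most $1+\sqrt2$ in general [8]. Crouzeix's conjecture [7] that it never exceeds 2 was proved in 2026 by Jin and by Lorist and Schwenninger (see [16]), and a proof of the matrix-valued version appears in [19]. These results do not give the value of the constant for a particular matrix. That is a nonconvex optimization problem over Blaschke products, with few exact solutions beyond dimension two.

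Chen, Greenbaum, and Trogdon [4] considered this problem for large Ginibre matrices, whose numerical range is nearly a disk [5]. They proved that the ratio is asymptotically at most 2. On the basis of experiments, in which the best Blaschke products had degree one, they asked whether its value is $\sqrt2$.

Here we solve the problem for the ensembles behind the single ring theorem [10], that is, for matrices with prescribed singular values and uniformly random singular vectors. We find the limiting spectral constant of every disk and half-plane containing the spectrum, and with it the Crouzeix ratio. The question of [4] is one special case. We then estimate the norm of an arbitrary polynomial in the matrix, from both sides, with constants independent of the polynomial and the ensemble.

The limits of these ensembles are the R-diagonal operators of free probability [17]. Haagerup and Larsen found their spectra [13], Kemp and Speicher bounded their powers [15], and Haagerup, Kemp, and Speicher found the sharp blow-up rate of their resolvents [12]. These are the closest earlier results on norms, and they concern particular functions $f$. Numerical ranges of some further ensembles are computed in [3].

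Our starting point is to sort reduced words by their first letter. This device goes back to Haagerup [11] and underlies the Khintchine inequalities of [2, 23]. Nonunitary changes of scale on trees appear in [22]. In our setting the device produces a triangular operator of the Foguel–Hankel type familiar from [21]. The main new point is that a similarity with only two distinct eigenvalues is optimal, which we prove by finding a $2\times2$ Jordan block that attains the resulting bound.

## 2. Preliminaries

### 2.1. Notation

We write $\mathcal D(r)=\{\zeta:|\zeta|<r\}$. A *circular domain* is an open disk, an open half-plane, or the exterior of a closed disk in the Riemann sphere.

Let $T$ be an operator with spectrum in $\Omega$. We define $C_1(\Omega,T)$ like $C(\Omega,T)$, but using only conformal maps of $\Omega$ onto $\mathcal D(1)$. We define $C_{\rm cb}(\Omega,T)$ using matrix-valued functions of all sizes. For the simply connected domains considered here,
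$$
1\le C_1(\Omega,T)\le C(\Omega,T)\le C_{\rm cb}(\Omega,T).
$$
We use von Neumann's inequality in its matrix-valued form [20]: if $\|STS^{-1}\|\le r$, then $C_{\rm cb}(\mathcal D(r),T)\le\|S\|\|S^{-1}\|$.

Suppose a circular domain $\Omega$ contains $\overline{\mathcal D(r)}$. Some Möbius map sends $\mathcal D(r)$ to $\mathcal D(1)$ and $\Omega$ to $\mathcal D(\lambda)$. The number $\lambda=\lambda(r,\Omega)>1$ is unique and depends continuously on $r$. We set $\lambda=1$ when $r=\operatorname{dist}(0,\partial\Omega)$. For a disk with center $c$ and radius $R$, and for the half-plane $\Pi_\omega=\{\operatorname{Re}\zeta<\omega\}$, we have respectively
$$
\frac{\lambda+\lambda^{-1}}2=\frac{R^2+r^2-|c|^2}{2Rr},\qquad \frac{\lambda+\lambda^{-1}}2=\frac\omega r. \tag{2.1}
$$

### 2.2. Convergence of random matrices

Throughout, $\mu$ is a compactly supported probability measure on $[0,\infty)$ which is not a point mass. We set
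$$
m=\max\operatorname{supp}\mu,\qquad \rho^2=\int s^2\,d\mu(s),\qquad v=\int(s^2-\rho^2)^2\,d\mu(s)>0 .
$$
Let $h\ge0$ have distribution $\mu$, and let $u$ be a Haar unitary free from $h$, with respect to a faithful trace $\tau$. The associated R-diagonal operator is $a=uh$. Its norm is $m$ and its spectral radius is $\rho$.

We say that $\mathbf A_N$ *converges strongly* to $a$ if $\|P(\mathbf A_N,\mathbf A_N^*)\|\to\|P(a,a^*)\|$ for every noncommutative polynomial $P$. There are two main examples.

* Let $\mathbf A_N=\mathbf U_N\mathbf\Sigma_N\mathbf V_N$, with independent factors, $\mathbf U_N,\mathbf V_N$ Haar unitary, and $\mathbf\Sigma_N\ge0$ diagonal. Suppose that, almost surely, the empirical law of the singular values converges to $\mu$, and their set converges to $\operatorname{supp}\mu$ in Hausdorff distance. Then $\mathbf A_N$ converges strongly to $a$ almost surely [6]. This includes complex Ginibre matrices, their independent products, and sums of independent Haar unitaries [6, 14].
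* Let $\mathbf A_N$ be a sum of $d\geq2$ independent uniform permutation matrices, restricted to the complement of the constant vector. It converges strongly, in probability, to a sum of $d$ free Haar unitaries [1], which is R-diagonal.

Our limit theorems hold almost surely in the first case and in probability in the second. The following lemma, proved in Section 8, lets us work with $a$.

**Lemma 2.1.** *Let $\Omega$ be an open set containing $\overline{\mathcal D(\rho)}$.*

1. *If $\mathbf A_N$ converges strongly to $a$, then its spectrum eventually lies in $\Omega$, and $\|f(\mathbf A_N)\|\to\|f(a)\|$ uniformly over analytic $f$ with $|f|\le1$ on $\Omega$.*
2. *If $\|a_n-a\|\to0$, then $\|F(a_n)-F(a)\|\to0$ uniformly over matrix-valued analytic $F$, of all sizes, with $\|F\|\le1$ on $\Omega$.*

## 3. Spectral sets for random matrices

From now on, $\mathbf A_N$ converges strongly to $a$. For $r\ge m$, set $\kappa(r)=1$. For $\rho<r<m$, let $\kappa(r)$ be the least $K\ge m/r$ such that
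$$
\int\frac{(s^2-r^2)^2}{K^2r^2-s^2}\,d\mu(s)\le r^2-\rho^2. \tag{3.1}
$$
The integral decreases strictly to zero as $K$ increases, so $\kappa(r)$ is well defined. Our main result, proved in Section 5, is that $\kappa$ gives the exact spectral constants.

**Theorem 3.1.** *For every $r>\rho$,*
$$
\lim_{N\to\infty}C(\mathcal D(r),\mathbf A_N)=\kappa(r).
$$
*More generally, let $\Omega$ be a circular domain containing $\overline{\mathcal D(\rho)}$, and let $\omega=\operatorname{dist}(0,\partial\Omega)$. Then*
$$
\lim_{N\to\infty}C(\Omega,\mathbf A_N)=C_1(\Omega,a)=C_{\rm cb}(\Omega,a)=\max\Big\{1,\ \min_{\rho<r\le\omega}\frac{\kappa(r)}{\lambda(r,\Omega)}\Big\}.
$$

In the limit, then, functions of degree one are as good as all scalar or matrix-valued functions. In Section 6 we apply this to the numerical range.

**Theorem 3.2.** *Let $w=\min_{r>\rho}\frac r2\big(\kappa(r)+\kappa(r)^{-1}\big)$. Then $W(\mathbf A_N)$ converges to $\overline{\mathcal D(w)}$ in Hausdorff distance, and*
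$$
\lim_{N\to\infty}C(W(\mathbf A_N),\mathbf A_N)=\kappa(w).
$$
*This limit lies in $(1,2)$, and every number in $(1,2)$ occurs for some $\mu$.*

Table 1 gives some examples. In its last row the ratio is strictly larger than $m/w$, so $f(\zeta)=\zeta/w$ is not extremal.

| Ensemble | $\kappa(r)^2$ | Range | $m^2$ | $w^2$ | Crouzeix ratio |
|---|---|---|---|---|---|
| Ginibre | $\frac{r^2}{r^2-1}$ | $1<r^2\le2$ | $4$ | $2$ | $\sqrt2$ |
| Product of two Ginibre | $\frac r{r-1}$ | $1<r\le\frac32$ | $\frac{27}4$ | $\frac{11+5\sqrt5}8$ | $\sqrt{\frac{54}{11+5\sqrt5}}$ |
| Sum of $d\ge2$ Haar unitaries | $\frac{(d-1)r^2}{d(r^2-d)}$ | $d<r^2\le2d$ | $4(d-1)$ | $2d-1$ | $\sqrt{2-1/d}$ |

*Table 1. Limiting constants. For $r$ above the stated range, $\kappa(r)=\max\{1,m/r\}$.*

For half-planes, the answer can be read from the pseudospectra. Let
$$
\mathcal K_\omega(T)=\sup_{\operatorname{Re}\zeta>\omega}(\operatorname{Re}\zeta-\omega)\|(\zeta-T)^{-1}\|
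$$
be the Kreiss constant. For a general $N\times N$ matrix, the Kreiss matrix theorem bounds $\sup_{t\geq 0}\|e^{t(T-\omega)}\|$ by $eN\mathcal K_\omega(T)$ [25]. Here the dimension disappears, and there is an identity for the whole functional calculus.

**Corollary 3.3.** *If $\omega>\rho$, then $\mathcal K_\omega(\mathbf A_N)\to\mathcal K:=\mathcal K_\omega(a)$ and*
$$
\lim_{N\to\infty}C(\Pi_\omega,\mathbf A_N)=\mathcal K+\sqrt{\mathcal K^2-1}.
$$
*For Ginibre matrices and $1<\omega\le\sqrt2$, this limit is $(\omega^2-1)^{-1/2}$.*

For other simply connected domains, only the distance to the origin matters, up to an absolute factor.

**Theorem 3.4.** *Let $\Omega\subsetneq\mathbb C$ be a simply connected domain containing $\overline{\mathcal D(\rho)}$, and let $\omega=\operatorname{dist}(0,\partial\Omega)$. Then*
$$
\tfrac14\kappa(\omega)\le C_1(\Omega,a)\le\lim_{N\to\infty}C(\Omega,\mathbf A_N)\le C_{\rm cb}(\Omega,a)\le\kappa(\omega).
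$$
*If $\Omega$ is convex, $\frac14$ can be replaced by $\frac12$.*

In Section 7 we turn to individual functions, and scale so that $\rho=1$. For $f(\zeta)=\sum c_n\zeta^n$, let $\|f\|_\infty$ be its maximum modulus on the unit circle, and let $H_f=(c_{j+k+1})_{j,k\ge0}$ be its Hankel matrix. We also use the largest local Dirichlet integral [24] of $f$,
$$
\mathfrak d(f)^2=\sup_{|\zeta_0|=1}\int_{|\zeta|=1}\Big|\frac{f(\zeta)-f(\zeta_0)}{\zeta-\zeta_0}\Big|^2\frac{|d\zeta|}{2\pi}.
$$

**Theorem 3.5.** *Let $\rho=1$, and let $f$ be analytic near the closed unit disk. Then*
$$
\tfrac19\,\mathcal N(f)\le\lim_{N\to\infty}\|f(\mathbf A_N)\|\le\mathcal N(f),\qquad \mathcal N(f):=\|f\|_\infty+2\sqrt v\,\mathfrak d(f)+m\|H_f\|.
$$

**Corollary 3.6.** *Let $\rho=1$, $\sigma\in(0,1)$, $k\ge1$, and $E_k=\min\{1,(m+\sqrt{vk})\sigma^k\}$. Then*
$$
\tfrac1{14}E_k\le\lim_{N\to\infty}\gamma_k(\mathbf I+\sigma\mathbf A_N)\le2E_k .
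$$

## 4. A triangular form for the limiting operator

We let $a$ act by left multiplication on the $L^2$ space $\mathcal H$ of the algebra generated by $u$ and $h$. By freeness, $\mathcal H$ is the orthogonal sum of $\mathbb C1$ and the spaces of reduced words. The letters of such a word alternate between powers $u^n$, $n\ne0$, and functions of $h$ with mean zero.

The *length* of a word is the sum of the absolute values of its exponents of $u$. Words of different lengths are orthogonal, and multiplication by a function of $h$ preserves length. The unitary that multiplies each word by $e^{i\theta n}$, where $n$ is the signed sum of its exponents, conjugates $a$ to $e^{i\theta}a$. We refer to this as rotation invariance.

For $n\ne0$, let $\mathcal H_n$ be the closed span of the words whose first letter is $u^n$. Let $\mathcal H_0$ be the orthogonal complement of all these spaces. Then $u\mathcal H_n=\mathcal H_{n+1}$ for all $n$. Let $Q_\pm$ be the projection onto $\mathcal H_\pm=\bigoplus_{\pm n>0}\mathcal H_n$. It follows that
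$$
u^*Q_+u=1-Q_-. \tag{4.1}
$$
The map $g\otimes x\mapsto g(h)x$ is a unitary identification
$$
L^2(\mu)\otimes(\mathbb C1\oplus\mathcal H_+\oplus\mathcal H_-)\cong\mathcal H. \tag{4.2}
$$
Functions of $h$ act on the first factor. The projection $Q_\pm$ becomes $E\otimes1_{\mathcal H_\pm}$, where $E$ projects onto the constants. In particular, for any bounded function $g$ of $h$,
$$
Q_\pm gQ_\pm=\tau(g)Q_\pm,\qquad Q_\pm gQ_\mp=0. \tag{4.3}
$$

By (4.1), $(1-Q_+)a=uQ_-h$, and by (4.3) this vanishes on $\mathcal H_+$. Relative to $\mathcal H_+\oplus\mathcal H_+^\perp$, we therefore have
$$
a=\begin{bmatrix}a_+&B\\0&a_-\end{bmatrix},\qquad a_-=uQ_-h,\qquad B=u(1-Q_-)h(1-Q_+). \tag{4.4}
$$
Moreover, (4.3) gives $a_+^*a_+=\rho^2$ and $a_-a_-^*=\rho^2$. This confirms that the spectral radius of $a$ is $\rho$. For a polynomial $f=\sum c_n\zeta^n$, the upper right block of $f(a)$ is
$$
\Gamma_f=\sum_{j,k\ge0}c_{j+k+1}\,a_+^jBa_-^k. \tag{4.5}
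$$

## 5. Spectral constants of disks and half-planes

We begin by rewriting (3.1). For $z>m$, set
$$
\varphi=(z^2-h^2)^{-1},\qquad y=y(z)=\tau(h^2\varphi)=z^2\tau(\varphi)-1.
$$
For $0<r<z$ and $t=z^2/r^2$, direct calculation gives
$$
\int\frac{(s^2-r^2)^2}{z^2-s^2}\,d\mu-(r^2-\rho^2)=r^2\Big(1-\frac1t\Big)\big((t-1)y-1\big).
$$
Thus $K=z/r$ satisfies (3.1) exactly when $(t-1)y\le1$. Equality holds when $r=r(z)$, where
$$
r(z)^2=\frac{z^2y}{1+y}=\frac{\tau(h^2\varphi)}{\tau(\varphi)},\qquad\text{and then}\qquad\kappa(r(z))^2=\frac{z^2}{r(z)^2}=1+\frac1y. \tag{5.1}
$$
Here $r(z)>\rho$ by the equality in (3.1), and $r(z)<m$ because $r(z)^2$ is a weighted mean of $s^2$.

The function $r(z)$ is continuous, is injective by (5.1), and tends to $\rho$ at infinity. It therefore maps $(m,\infty)$ decreasingly onto an interval $(\rho,r_*)$. If $\rho<r<m$ and $\kappa(r)>m/r$, minimality forces equality in (3.1). Hence $\kappa(r)=\max\{1,m/r\}$ for $r\ge r_*$. If $\mu$ has finite support, then $y\to\infty$ as $z\downarrow m$, so $r_*=m$.

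### 5.1. An optimal similarity

For $K\ge1$, let $S_K=Q_++K(1-Q_+)$. Conjugation by $S_K$ divides the upper right block of a triangular operator by $K$.

**Lemma 5.1.** *If $r>\rho$ and $K=\kappa(r)$, then $\|S_KaS_K^{-1}\|\le r$.*

*Proof.* This is clear if $r\ge m$. Otherwise, by continuity, it suffices to prove the bound for each $K>\kappa(r)$. Put $t=K^2$, $z=Kr>m$, and $P=S_K^2$. By (4.1), $u^*Pu=1+(t-1)Q_-$, so
$$
r^2P-a^*Pa=z^2-h^2-r^2(t-1)Q_+-(t-1)hQ_-h.
$$
On the three summands in (4.2), this acts on $L^2(\mu)$ as
$$
z^2-h^2,\qquad z^2-h^2-r^2(t-1)E,\qquad z^2-h^2-(t-1)hEh.
$$
The first operator is positive and invertible, and the other two are rank-one perturbations of it. They are nonnegative exactly when $r^2(t-1)\tau(\varphi)\le1$ and $(t-1)\tau(h^2\varphi)\le1$, respectively. Both conditions are equivalent to $(t-1)y\le1$, which holds by (3.1). Hence $a^*Pa\le r^2P$. ∎

Von Neumann's inequality now gives $C_{\rm cb}(\mathcal D(r),a)\le\kappa(r)$.

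Next, let $\Omega$ be a circular domain and $\rho<r<\omega$. Choose a Möbius map $f$ taking $\mathcal D(r)$ to $\mathcal D(1)$ and $\Omega$ to $\mathcal D(\lambda)$. Write $f(a)=\Delta+\Gamma$, where $\Delta$ is block diagonal and $\Gamma$ is the upper right block. With $K=\kappa(r)$, Lemma 5.1 gives $\|\Delta+\Gamma/K\|\le1$, and so also $\|\Gamma/K\|\le1$. By convexity, $\|s\Delta+\Gamma/K\|\le1$ for $0\le s\le1$.

Take $K'=\max\{1,K/\lambda\}$ and $s=K'/K$. Then
$$
\|S_{K'}f(a)S_{K'}^{-1}\|=\|\Delta+\Gamma/K'\|\le K/K'\le\lambda .
$$
We conclude that
$$
C_{\rm cb}(\Omega,a)\le\max\{1,\kappa(r)/\lambda(r,\Omega)\},\qquad\rho<r\le\omega. \tag{5.2}
$$
The case $r=\omega$ follows from the inclusion $\mathcal D(\omega)\subset\Omega$.

### 5.2. A Jordan block inside the operator

The next lemma says that, for the purpose of lower bounds, $a$ contains a $2\times2$ Jordan block with eigenvalue $p$.

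**Lemma 5.2.** *Suppose $\mu$ has finite support. For $z>m$ and $r=r(z)$, there is $p=p(z)\in(0,\rho]$ such that*
$$
\|f(a)\|\ge\kappa(r)\,\frac{r^2-p^2}r\,|f'(pe^{i\theta})| \tag{5.3}
$$
*for every $\theta$ and every $f$ analytic near $\overline{\mathcal D(\rho)}$. The function $p(z)$ is continuous and tends to $\rho$ as $z\to\infty$.*

*Proof.* Put $\varphi^\circ=\varphi-\tau(\varphi)$, $v_0=\tau((\varphi^\circ)^2)>0$, and $v_1=\tau(h^2\varphi^2)$. Since $h^2\varphi=z^2\varphi-1$ and $\tau(\varphi)=y/r^2$,
$$
v_1=z^2v_0+y^2/r^2,\qquad\tau(h^2\varphi\varphi^\circ)=z^2v_0.
$$
Define $c=(v_1+z^2v_0)^{-1/2}$ and $p=cy$. Then
$$
1-p^2/r^2=2c^2z^2v_0. \tag{5.4}
$$
As $z\to\infty$, we have $v_0=O(z^{-8})$ and $y\sim\rho^2z^{-2}$. Thus $r^2/p^2=1+2z^2r^2v_0/y^2\to1$, and $p\to\rho$.

Starting from $x_1=zu$ and $x_1'=u^*$, define vectors in $\mathcal H$ by
$$
\xi_n=\varphi^\circ x_n+h\varphi x_n',\qquad x_{n+1}=c\,u\,(h\varphi x_n+z^2\varphi^\circ x_n'),\qquad x_{n+1}'=c\,u^*\xi_n.
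$$
By induction, using (4.1) and (4.3), we have $x_n\in\mathcal H_+$, $x_n'\in\mathcal H_-$, and $\xi_n\in\mathcal H_+^\perp$, and all three are combinations of words of length $n$. By (4.2), the two terms in each sum are orthogonal. The choice of $c$ then gives, again by induction,
$$
\|x_n\|=z,\qquad\|x_n'\|=1,\qquad\|\xi_n\|=1/c.
$$
From (4.3) and (4.4) we obtain
$$
a_+^*x_{n+1}=Q_+hu^*x_{n+1}=px_n,\qquad a_-\xi_{n+1}=y\,ux_{n+1}'=p\xi_n,
$$
and
$$
\langle B\xi_n,x_{n+1}\rangle=c\,\langle h\xi_n,\ h\varphi x_n+z^2\varphi^\circ x_n'\rangle=2cz^4v_0.
$$
Also, $B\xi_n=u(1-Q_-)h\xi_n$ has length $n+1$, so it is orthogonal to every other $x_j$.

Now consider the unit vectors
$$
X_L=\frac1{z\sqrt L}\sum_{n=1}^Lx_n,\qquad\Xi_L=\frac c{\sqrt L}\sum_{n=1}^L\xi_n.
$$
As $L\to\infty$, both $(a_+^*-p)X_L$ and $(a_--p)\Xi_L$ tend to zero. In particular, $p\le\rho$. By (5.4),
$$
\langle B\Xi_L,X_L\rangle\to2c^2z^3v_0=\kappa(r)\frac{r^2-p^2}r.
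$$
For a polynomial $f$, (4.5) shows that $\langle f(a)\Xi_L,X_L\rangle$ converges to $f'(p)$ times this number. Taylor approximation and rotation invariance give (5.3). ∎

### 5.3. Matching the bounds

Suppose first that $\mu$ has finite support. Let $\Omega$ be a circular domain with $\rho<\omega<m$. After a rotation, we can write
$$
\Omega=\{\zeta:1-(\eta+\eta')\operatorname{Re}\zeta+\eta\eta'|\zeta|^2>0\},\qquad\eta=1/\omega,\quad-\eta\le\eta'<\eta.
$$
The points $p$ and $r^2/p$ are symmetric with respect to $\partial\mathcal D(r)$. They are also symmetric with respect to $\partial\Omega$ when
$$
1-\frac{\eta+\eta'}2\Big(p+\frac{r^2}p\Big)+\eta\eta'r^2=0. \tag{5.5}
$$
Take $r=r(z)$ and $p=p(z)$. As $z\to\infty$, the left side tends to $(1-\eta\rho)(1-\eta'\rho)>0$. When $r(z)=\omega$, it equals
$$
(\eta+\eta')\Big(\omega-\frac{p+\omega^2/p}2\Big)\le0.
$$
So (5.5) has a solution with $\rho<r\le\omega$. If $\Omega=\mathcal D(\omega)$, we take $r=\omega$.

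For this solution, $f(\zeta)=r(\zeta-p)/(r^2-p\zeta)$ maps $\mathcal D(r)$ onto $\mathcal D(1)$ and $\Omega$ onto $\mathcal D(\lambda(r,\Omega))$. Since $f'(p)=r/(r^2-p^2)$, Lemma 5.2 gives $\|f(a)\|\ge\kappa(r)$. Together with (5.2), this shows that
$$
C_1(\Omega,a)=C_{\rm cb}(\Omega,a)=\max\{1,\kappa(r)/\lambda(r,\Omega)\}\quad\text{for some }r\in(\rho,\omega]. \tag{5.6}
$$
If $\omega\ge m$, then (5.6) holds with $r=m$, and all the constants equal one.

In Section 8.2 we extend (5.6), and the identity $C_1(\mathcal D(r),a)=\kappa(r)$, to arbitrary $\mu$. Since (5.2) holds for every $r$, these facts and Lemma 2.1 prove **Theorem 3.1**. ∎

Now let $\Omega$ be as in Theorem 3.4. The upper bound follows from $\mathcal D(\omega)\subset\Omega$, and the lower bound is trivial if $\omega\ge m$. Suppose that $\omega<m$ and that $\mu$ has finite support. Apply Lemma 5.2 with $r=\omega$ and $\omega e^{i\theta}\in\partial\Omega$. Let $f$ be a Riemann map of $\Omega$ vanishing at $pe^{i\theta}$. Koebe's quarter theorem gives $|f'(pe^{i\theta})|\ge1/(4(\omega-p))$, so
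$$
\|f(a)\|\ge\kappa(\omega)\frac{\omega+p}{4\omega}\ge\frac{\kappa(\omega)}4.
$$
For convex domains, Koebe's constant is $\frac12$. The approximation in Section 8.2 removes the assumption on $\mu$, and **Theorem 3.4** follows. ∎

### 5.4. Pseudospectra

Let $T$ be any operator with spectrum in $\Pi_\omega$. Let $f$ be a conformal map of $\Pi_\omega$ onto $\mathcal D(1)$, and let $K>1$. The set $\{|f|>K\}$ is a disk with some center $\zeta$, $\operatorname{Re}\zeta>\omega$, and radius
$$
R=\frac{2(\operatorname{Re}\zeta-\omega)}{K+K^{-1}}.
$$
Every such center occurs as $f$ varies.

The maps $f/K$ and $R/(\zeta-\cdot)$ differ by an automorphism of the unit disk. Hence $\|f(T)\|\le K$ if and only if $\|(\zeta-T)^{-1}\|\le1/R$. It follows that $C_1(\Pi_\omega,T)\le K$ if and only if $\mathcal K_\omega(T)\le(K+K^{-1})/2$. That is,
$$
C_1(\Pi_\omega,T)=\mathcal K_\omega(T)+\sqrt{\mathcal K_\omega(T)^2-1}.
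$$
We apply this to $a$ and to $\mathbf A_N$, and use Lemma 2.1 and Theorem 3.1. For Ginibre matrices, (2.1) and Table 1, which is derived in Section 6.1, give
$$
\min_{1<r\le\omega}\frac{\kappa(r)}{\lambda(r,\Pi_\omega)}=\min_{1<r\le\omega}\frac{\omega-\sqrt{\omega^2-r^2}}{\sqrt{r^2-1}}=\frac1{\sqrt{\omega^2-1}}.
$$
This proves **Corollary 3.3**. ∎

## 6. The numerical range and the Crouzeix ratio

The function $\kappa$ is continuous and tends to infinity as $r\downarrow\rho$; see Section 8.2. The minimum defining $w$ is therefore attained, and $w>\rho$.

For $\omega>\rho$, the Cayley transform and von Neumann's inequality show that $C(\Pi_\omega,a)=1$ exactly when $\operatorname{Re}a\le\omega$. By Theorem 3.1 and (2.1), this happens exactly when $\omega\ge\frac r2(\kappa(r)+\kappa(r)^{-1})$ for some $r>\rho$. Thus the top of the spectrum of $\operatorname{Re}a$ is $w$. By rotation invariance, the same holds for each $\operatorname{Re}(e^{i\theta}a)$.

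Strong convergence now implies that the support function of $W(\mathbf A_N)$ converges to $w$ in each direction. These functions are uniformly Lipschitz, so the convergence is uniform. For $0<\epsilon<w-\rho$ and large $N$, convexity gives
$$
\mathcal D(w-\epsilon)\subset W(\mathbf A_N)\subset\mathcal D(w+\epsilon).
$$
Spectral constants decrease as the domain grows. By Theorem 3.1 and the continuity of $\kappa$, the Crouzeix ratio converges to $\kappa(w)$.

It remains to find the possible values. If $r$ attains the minimum defining $w$ and $K=\kappa(r)$, then (5.2) gives
$$
\kappa(w)\le\max\{1,Kr/w\}=\frac{2K^2}{K^2+1}<2.
$$
For the other direction, note that $r(\kappa(r)+\kappa(r)^{-1})$ is increasing for $r\ge r_*$. By (5.1),
$$
w=\inf_{z>m}\Big(z-\frac z{2(1+y(z))}\Big). \tag{6.1}
$$
As $z\downarrow m$, dominated convergence gives $2(z-m)(1+y(z))/z\to\mu(\{m\})<1$. Hence $w<m$, and $\kappa(w)\ge m/w>1$.

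Finally, take $\mu=(1-\alpha)\delta_0+\alpha\delta_1$. Then (3.1) gives $\kappa(r)^2=(1-\alpha)/(r^2-\alpha)$ for $\sqrt\alpha<r\le1$. Using $K=\kappa(r)$ as the variable in the definition of $w$, we find
$$
\frac4{\kappa(w)^2}=\min_{K\ge1}\Big\{(1+K^{-2})^2+\frac\alpha{1-\alpha}(K-K^{-1})^2\Big\}.
$$
The right side is continuous in $\alpha$. It tends to $1$ as $\alpha\to0$ and to $4$ as $\alpha\to1$. This completes the proof of **Theorem 3.2**. ∎

### 6.1. Examples

For a product of $n$ independent Ginibre matrices, each with entries of variance $1/N$, the squared singular values follow the Fuss–Catalan law. For a sum of $d$ Haar unitaries, the symmetrized singular values follow the Kesten–McKay law. Their known transforms [13, 17] give, respectively,
$$
z^2=\frac{(1+y)^{n+1}}y\quad\Big(0<y<\frac1n\Big),\qquad z^2=\frac{d^2(1+y)^2}{y(d+y)}\quad\Big(0<y<\frac d{d-2}\Big),
$$
where the last upper limit is infinite for $d=2$.

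In the first case, (5.1) gives $r^2=(1+y)^n$. The infimum in (6.1) occurs at $y=1/2$ for $n=1$, and at $y=(\sqrt5-1)/4$ for $n=2$.

In the second case, $r^2=d^2(1+y)/(d+y)$. The infimum occurs at $y=d/(2d-2)$, which gives $w^2=2d-1$. The radius $r=w$ corresponds to $y=d/(d-1)$, so $\kappa(w)^2=2-1/d$. These values give Table 1.

## 7. Arbitrary functions and ideal GMRES

In this section $\rho=1$, so $V=a_+$ and $Y=a_-^*$ are isometries. Put $g=h^2-1$. By (4.3) and (4.4),
$$
B_1:=V^*B=Q_+g,\qquad B_2:=BY=ugQ_-u^*,
$$
and consequently
$$
B_1B_1^*=v,\qquad B_2^*B_2=v,\qquad B_1Y=0,\qquad V^*B_2=0.
$$
Since $B_1\ne0$, the isometry $Y$ is not unitary, so it has a unilateral shift as a direct summand. We can also write
$$
B=B_0+VB_1+B_2Y^*,\qquad B_0=(1-VV^*)B(1-YY^*),\qquad\|B_0\|\le m.
$$

By Taylor approximation, it suffices to treat a polynomial $f=\sum c_n\zeta^n$. Inserting the three terms of $B$ into (4.5) gives $\Gamma_f=\Gamma^{(0)}+\Gamma^{(1)}+\Gamma^{(2)}$.

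The spaces $V^j\ker V^*$ are mutually orthogonal, as are the spaces $Y^k\ker Y^*$. With respect to these decompositions, $\Gamma^{(0)}$ is $H_f\otimes B_0$, extended by zero. Thus
$$
\|\Gamma^{(0)}\|=\|B_0\|\,\|H_f\|.
$$
Next, set $f_j(\zeta)=\sum_kc_{j+k+1}\zeta^k$. Then
$$
\frac{f(\zeta)-f(\zeta_0)}{\zeta-\zeta_0}=\sum_{j\ge0}f_j(\zeta_0)\zeta^j,\qquad\mathfrak d(f)^2=\sup_{|\zeta_0|=1}\sum_{j\ge0}|f_j(\zeta_0)|^2. \tag{7.1}
$$
We have $\Gamma^{(2)}=\sum_jV^jB_2f_j(Y^*)Y^*$, and the operators $V^jB_2/\sqrt v$ are isometries with orthogonal ranges. Von Neumann's inequality for the column $(f_j)_j$ gives $\|\Gamma^{(2)}\|\le\sqrt v\,\mathfrak d(f)$. The same argument applied to the adjoint gives $\|\Gamma^{(1)}\|\le\sqrt v\,\mathfrak d(f)$. The diagonal part of $f(a)$ has norm $\|f\|_\infty$. Therefore $\|f(a)\|\le\mathcal N(f)$.

For the lower bound, take $n>\deg f$. Then $\Gamma^{(0)}Y^n=\Gamma^{(1)}Y^n=0$, and
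$$
\Gamma_fY^n=\sum_jV^jB_2\sum_kc_{j+k+1}Y^{n-1-k}.
$$
The inner sums are polynomials in $Y$, which contains a shift. This operator therefore has norm exactly $\sqrt v\,\mathfrak d(f)$. We obtain
$$
\|f\|_\infty\le\|f(a)\|,\qquad\sqrt v\,\mathfrak d(f)\le\|f(a)\|,\qquad\|B_0\|\,\|H_f\|\le3\|f(a)\|, \tag{7.2}
$$
where the last inequality uses $\Gamma^{(0)}=\Gamma_f-\Gamma^{(1)}-\Gamma^{(2)}$.

Now $m=\|a\|\le1+2\sqrt v+\|B_0\|$, and $\|H_f\|\le\|f\|_\infty$. Also $\|H_f\|\le\mathfrak d(f)$, since the squared Hilbert–Schmidt norm of $H_f$ is the mean of $\sum_j|f_j|^2$ over the circle. Hence
$$
m\|H_f\|\le6\|f(a)\|. \tag{7.3}
$$
Adding these estimates gives $\mathcal N(f)\le9\|f(a)\|$. With Lemma 2.1, this proves **Theorem 3.5**. ∎

## 8. Deferred proofs

### 8.1. Proof of the GMRES bound

We have
$$
\gamma_k(\mathbf I+\sigma\mathbf A_N)=\min\{\|q(\mathbf A_N)\|:\deg q\le k,\ q(-1/\sigma)=1\}.
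$$
On polynomials of degree at most $k$, the seminorms $q\mapsto\|q(\mathbf A_N)\|$ converge to the norm $q\mapsto\|q(a)\|$, uniformly on its unit sphere. So the minima converge. By rotation invariance, we may replace the constraint in the limit by $q(1/\sigma)=1$.

The choices $q=1$ and $q=(\sigma\zeta)^k$ give the upper bound, since $\mathcal N(\zeta^k)=1+2\sqrt{vk}+m$ and $m\ge1$.

For the lower bound, let $q$ satisfy the constraint, and suppose that $\delta=\|q(a)\|<1$. By (7.1) and Cauchy–Schwarz, $\|q'\|_\infty\le\sqrt k\,\mathfrak d(q)$. The maximum principle gives $|q'(x)|\le x^{k-1}\|q'\|_\infty$ for $x\ge1$. Therefore
$$
1-\delta\le|q(1/\sigma)-q(1)|\le\frac{\mathfrak d(q)}{\sqrt k\,\sigma^k}.
$$

By Nehari's theorem, there is a function $F$ on the circle with the same Fourier coefficients of positive index as $q$, and with $\|F\|_\infty=\|H_q\|$. Both $\zeta^{-k}F$ and $F-q$ extend to bounded analytic functions outside the unit disk. Evaluating them at $1/\sigma$ gives
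$$
1\le\sigma^{-k}\|H_q\|+\|H_q\|+\|q\|_\infty\le2\sigma^{-k}\|H_q\|+\delta.
$$
Combining the last two displays with (7.2) and (7.3), we get
$$
(1-\delta)(m+\sqrt{vk})\sigma^k\le13\delta.
$$
Hence $\delta\ge E_k/14$, which also holds if $\delta\ge1$. This proves **Corollary 3.6**. ∎

### 8.2. Removing the finite support assumption

Let $h_n=\lfloor nh\rfloor/n$ and $a_n=uh_n$, and use the subscript $n$ for the associated quantities. For large $n$, the law of $h_n$ is finitely supported and is not a point mass. Since $\tau$ is faithful, the norms of matrix polynomials in $a_n$ depend only on this law, so Section 5.3 applies to $a_n$. By Lemma 2.1, its constants $C_1$, $C$, and $C_{\rm cb}$ converge to those of $a$.

For $\rho<r<m$, we thus have $\kappa_n(r)\to K:=C_1(\mathcal D(r),a)$. Clearly $K\ge m/r$, and Fatou's lemma shows that $K$ satisfies (3.1). Hence $K\ge\kappa(r)$. Lemma 5.1 gives the opposite inequality, so
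$$
C_1(\mathcal D(r),a)=C_{\rm cb}(\mathcal D(r),a)=\kappa(r).
$$
This is trivially true for $r\ge m$.

Applying Lemma 2.1 to $a/r_n$ and to $a_n/r_n$ shows that $\kappa$ is continuous, and that $\kappa_n(r_n)\to\kappa(r)$ whenever $r_n\to r>\rho$. In particular, the lower bound of Theorem 3.4 passes to the limit.

For $\rho<r<m$, inequality (3.1) implies
$$
\kappa(r)^2r^2(r^2-\rho^2)\ge v. \tag{8.1}
$$
So $\kappa(r)\to\infty$ as $r\downarrow\rho$.

Finally, let $\Omega$ be a circular domain with $\rho<\omega<m$, and let $r_n\in(\rho_n,\omega]$ be given by (5.6) for $a_n$. The numbers $\kappa_n(r_n)\le\lambda(r_n,\Omega)C_1(\Omega,a_n)$ are bounded. By (8.1) for $a_n$, a subsequence of $r_n$ converges to some $r\in(\rho,\omega]$. Taking the limit along this subsequence proves (5.6) for $a$. ∎

### 8.3. Proof of Lemma 2.1

Choose $\rho<r_1<r_2$ with $\overline{\mathcal D(r_2)}\subset\Omega$, and choose $\ell$ with $\|a^\ell\|<r_1^\ell$. For large $N$, we also have $\|\mathbf A_N^\ell\|<r_1^\ell$. Thus the spectrum of $\mathbf A_N$ lies in $\mathcal D(r_1)$, and $\|\mathbf A_N^j\|\le Mr_1^j$ for all $j$, with $M$ independent of $N$. The same bound holds for $a$, and for $a_n$ when $n$ is large.

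The $j$th Taylor coefficient of $f$ has modulus at most $r_2^{-j}$. The Taylor tails of $f(\mathbf A_N)$ and $f(a)$ are therefore small uniformly in $f$ and $N$. The truncations of any fixed degree form a bounded set in a finite-dimensional space, on which the norms converge uniformly. This proves the first statement.

For the second,
$$
\|F(a_n)-F(a)\|\le\sum_jr_2^{-j}\|a_n^j-a^j\|,
$$
which tends to zero by dominated convergence. ∎

## Appendix A. Does the complete constant of the matrix have the same limit?

Theorem 3.1 identifies $C_{\rm cb}$ for the limiting operator $a$. For the matrices, it gives the limit of the scalar constant, and hence only
$$
\liminf_{N\to\infty}C_{\rm cb}(\mathcal D(r),\mathbf A_N)\ge\kappa(r).
$$
By Paulsen's theorem [20], $C_{\rm cb}(\mathcal D(r),\mathbf A_N)$ is the least condition number of a matrix $\mathbf S$ with $\|\mathbf S\mathbf A_N\mathbf S^{-1}\|\le r$. Our similarity does not directly produce such a matrix. Indeed, $Q_+$ is nonzero and annihilates the vector $1$, so it does not belong to the von Neumann algebra generated by $u$ and $h$. We do not know whether the complete constants of $\mathbf A_N$ converge to $\kappa(r)$.
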